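\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs,a4wide}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tl}{\Theta_{\rm law}}
\newcommand{\Tv}{\Theta_{\rm var}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nopagebreak\noindent}

\title{The detection boundary for variance changes in renewal processes depends on the number of rate change points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much unknown rate change points cost when the life times of a renewal process are tested for constant variance. Consider an episode of length $\ell$ with a changed variance, in a recording of length $T$ with at most $K\le T/\ell$ change points. We show that the detection boundary consists of two conditions. The squared signal-to-noise ratio of the change in the whole life time distribution must exceed $2\log(T/\ell)$, while that of the change in the variance need only exceed $2\log K$. Both constants are sharp. One nonparametric multiple filter test attains them without knowledge of $K$, $\ell$ or the distributions. It corrects each window only for the number of windows that resemble it.

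For small changes this gives a phase transition at $K=(T/\ell)^{\beta^*}$, where $\beta^*$ is the Pitman efficiency of the empirical variance. Below the transition, rate changes cost nothing to first order, and the test is as sensitive as the best test that knows both distributions. For a Gamma episode of unchanged rate in a Poisson process, $\beta^*\approx0.19$.
\end{abstract}

\section{Introduction}
\paragraph{Motivation}
The firing rate of a neuron changes so often that a test for constant variance of its inter spike intervals has to tolerate rate change points. \citet{albert} constructed such a test for piecewise renewal processes. In their simulations it lost little power when the rate profile had to be estimated. This compares one test with itself. We ask what rate changes cost the best possible test, and whether the cost depends on how many there are.

Without nuisance changes, the detection of a short episode is well understood. If there are $M$ disjoint positions for the episode, its squared signal-to-noise ratio has to exceed $2\log M$ \citep{ds,adh,cw}. In a given exponential family, a permutation scan attains this constant without knowing the null distribution \citep{actw}. Sharp constants for variance changes in Gaussian models were obtained by \citet{emw} and \citet{br}, and minimax rates for centered observations by \citet{moen}. \citet{messer22} combines mean and variance statistics, taking their correlation into account. In all these papers the null hypothesis excludes changes in the mean. The variance tests of \citet{dwz} and \citet{gao} allow a smoothly varying mean, and \citet{psm} study the converse problem of mean changes with the variance as a nuisance parameter. We know of no earlier sharp boundary for variance changes in the presence of rate change points.

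Here we derive this boundary. The null hypothesis allows arbitrary changes of the life time distribution that preserve its variance. One might expect that only the local variance can then be used, and that it has to pay for the search over all positions. This is true only when change points are very frequent. Suppose that an episode of length $\ell$ contains about $n$ life times with law $F^*$ instead of $F$, and that the variances of these laws differ by $\theta$. Put
\begin{equation}\label{signals}
\Tl:=n\int\Big(\frac{dF^*}{dF}-1\Big)^2dF,\qquad \Tv:=\frac{n\,\theta^2}{\nu_*^2},
\end{equation}
where $\nu_*^2$ is the variance of the squared centered life time under $F^*$. In a recording of length $T$ with at most $K$ change points, the detectable region is, to first order,
\begin{equation}\label{boundary}
\Tl>2\log (T/\ell)\qquad\text{and}\qquad \Tv>2\log\min\{K,T/\ell\}.
\end{equation}
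Thus any feature of the distribution may be used to find the episode. The variance is needed only to distinguish it from the other changes.

\paragraph{The multiple filter test (MFT)}
The MFT of \citet{messer14}, in the version of \citet{albert}, slides two adjacent windows of size $h$ along the recording and computes
\begin{equation}\label{mft}
G_{h,t}=(\hat\sigma^2_{\rm ri}-\hat\sigma^2_{\rm le})/\hat s_t .
\end{equation}
The empirical variances in the right and left window are centered with an estimated rate profile, and $\hat s_t$ estimates the standard deviation of their difference. The test rejects if $|G_{h,t}|$ exceeds a common threshold for some $t$ and one of several sizes $h$. The rate is used for centering, but it has no influence on the threshold.

\paragraph{A stratified MFT -- outline}
In section \ref{sec_test} we give every window its own threshold. Besides a variance statistic $Y_I$, a window $I$ receives a vector $U_I$ that describes all other differences between $I$ and its past. Under the null hypothesis these two are asymptotically independent, even in windows that contain change points. We count the number $R_I$ of windows whose vector is close to $U_I$ and compare $Y_I^2$ with roughly $2\log R_I$. This test keeps its level (Theorem \ref{thm_level}) and detects episodes in the region (\ref{boundary}) (Theorem \ref{thm_power}). Outside this region no test has nontrivial power (Theorem \ref{thm_lower}). Section \ref{sec_eval} describes the resulting phase transition and evaluates it for Gamma life times.

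Ordering, filtering or weighting hypotheses by a statistic that is independent under the null hypothesis is an established idea in multiple testing \citep{kl,bgh,csw}, and \citet{kotekal} studies sparse mixture detection with side information. In our setting the auxiliary statistic has an unknown null distribution, which is shaped by the nuisance changes. The lower bound combines the usual truncated second moment argument \citep[see][]{is} with the least favorable direction of \citet{stein}.

\section{A stratified MFT for testing variance homogeneity}\label{sec_test}
We observe a point process $\Phi$ on $(0,T]$ with events $S_1<S_2<\cdots$ and life times $\xi_i=S_i-S_{i-1}$, where $S_0=0$. The number of events in a set $I$ is $N(I)$, and $N_T:=N((0,T])$. All limits refer to $T\to\infty$, and all objects may depend on $T$ unless they are called fixed. We fix $\gamma\in(0,1/4)$, choose extreme window sizes $T^\gamma\le h_-\le h_+\le T^{1-\gamma}$, and set
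\[
w:=\lceil\log T\rceil,\qquad q:=\lceil\log\log T\rceil,\qquad b:=\lceil T^{\gamma^2/2}\rceil .
\]

\begin{definition}[Renewal process with change points]\label{def_model}
Let $0=c_0<c_1<\dots<c_{J_T}=T$. Let $\Phi_1,\dots,\Phi_{J_T}$ be independent renewal processes started at zero, with life time laws $F_j$ on $(0,\infty)$. The process $\Phi$ agrees with $\Phi_j$ on the segment $(c_{j-1},c_j]$. We write $\mu_j$ and $\sigma_j^2$ for the mean and variance of $F_j$, put $\nu_j^2:=\V_{F_j}((\xi-\mu_j)^2)$, and let $\sigma^2(t):=\sigma_j^2$ on the $j$-th segment.

A sequence of such processes is called admissible if the following holds.
\begin{itemize}
\item[(A1)] For every $p$, the $p$-th moments of the $F_j$ are bounded uniformly in $j$ and $T$. The $\mu_j$ and $\nu_j$ are uniformly bounded away from zero.
\item[(A2)] Every segment has length at least $\log T$. For $h\in[h_-,h_+]$, every interval of length $h$ contains at most $h^{1/2-\gamma}$ change points.
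\end{itemize}
\end{definition}

This is the construction of \citet{albert}, except that we also allow change points at which only the shape of the law changes. The null hypothesis $H_0$ states that $\sigma^2(\cdot)$ is constant. Rate changes need not be large enough to be detectable, and a window may contain many of them.

\subsection{Stratified filter approach for the variances}
We avoid the estimation of rate change points by using moving averages and a difference-based variance estimator \citep[cf.][]{rice}. Let $\chi(x):=(1,e^{-x},\dots,e^{-(q-1)x})^\top$. For $i>b$ define
\[
\hat\mu^{(i)}:=\frac1b\sum_{k=1}^b\xi_{i-k},\qquad
\hat\lambda^{(i)}:=\frac1{b\hat\mu^{(i)}}\sum_{k=1}^b\chi(\xi_{i-k}),\qquad
\hat V_i:=\frac1{2b}\sum_{k=1}^b(\xi_i-\xi_{i-k})^2,
\]
\[
\hat\sigma^2:=\frac1{N_T}\sum_{i=1}^{N_T}\hat V_i,\qquad
\hat\phi_i:=\Big(\chi(\xi_i)-\hat\lambda^{(i)}\xi_i,\ (\xi_i-\hat\mu^{(i)})^2-\hat\sigma^2\Big)\in\mathbb R^q\times\mathbb R .
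\]
For $i\le b$ we set $\hat V_i:=0$ and $\hat\phi_i:=0$, and empty averages are zero. Subscripts $1$ and $2$ refer to the two blocks of $\mathbb R^q\times\mathbb R$.

The window set $H$ consists of the numbers $h_-(1+1/w)^k\le h_+$, $k=0,1,\dots$ For $h\in H$ let $\mathcal W_h$ be the set of windows $I=(t,t+h]$ with $t\in(h/w)\mathbb Z$ and $wh\le t\le T-h$. Each window has the baseline $B_I:=(t-wh,t]$. We put
\begin{align*}
D_I&:=\frac1{\sqrt h}\Big(\sum_{S_i\in I}\chi(\xi_i)-\frac1w\sum_{S_i\in B_I}\chi(\xi_i),\ \sum_{S_i\in I}(\hat V_i-\hat\sigma^2)\Big),\\
\hat\Sigma_I&:=\frac1h\sum_{S_i\in I}\hat\phi_i\hat\phi_i^\top+\operatorname{diag}(q^{-1},\dots,q^{-1},h^{-1}).
\end{align*}
Next we remove from the first block its regression on the second, and standardize. For a positive definite matrix $\Sigma$ define the linear map
\[
W(\Sigma)(x_1,x_2):=\Big(\big(\Sigma_{11}-\Sigma_{12}\Sigma_{21}/\Sigma_{22}\big)^{-1/2}\big(x_1-\Sigma_{12}x_2/\Sigma_{22}\big),\ x_2/\sqrt{\Sigma_{22}}\Big),
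\]
which satisfies $|W(\Sigma)x|^2=x^\top\Sigma^{-1}x$. With the projection $\pi(x):=wx/\max\{w,|x|\}$ onto the Euclidean ball of radius $w$, let
\[
(\widetilde U_I,Y_I):=W(\hat\Sigma_I)D_I,\qquad U_I:=\pi(\widetilde U_I),\qquad
R_I:=\#\{I'\in\mathcal W_h:\ |U_{I'}-U_I|_\infty\le2\}.
\]
The window $I$ is \emph{marked} if
\begin{equation}\label{mark}
|Y_I|>Q(R_I),\qquad\text{where}\quad Q(r)^2:=2\log r+2(q+5)\log(3w).
\end{equation}
The stratified MFT rejects $H_0$ if some window is marked. The last term in (\ref{mark}) equals $(2+o(1))(\log\log T)^2$.

\subsection{Behavior under constant variance}
\begin{theorem}\label{thm_level}
Let $\Phi$ be admissible, and let $\sigma^2$ be a number with
\begin{equation}\label{small}
\int_0^T|\sigma^2(t)-\sigma^2|\,dt\le\sqrt T .
\end{equation}
With probability $1-O(1/\log T)$, no window on which $\sigma^2(\cdot)\equiv\sigma^2$ is marked. In particular, the rejection probability under $H_0$ is $O(1/\log T)$. The implied constant depends only on $\gamma$ and the bounds in (A1).
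\end{theorem}

The proof is given in Appendix \ref{proof_level}.

\subsection{Behavior with one variance episode}
Let $F$ be a fixed law with mean $\mu$ and variance $\sigma^2$. Let $F^*\ll F$ have mean $\mu_*$ and variance $\sigma^2+\theta$, where $\theta\ne0$. We assume that both laws satisfy (A1) and that
\begin{equation}\label{path}
\frac{dF^*}{dF}=1+\varepsilon\psi_T,\qquad \|\psi_T\|_{L^2(F)}=1,\qquad \psi_T\to\psi\ \text{ in }L^2(F),\qquad 0<\varepsilon\to\varepsilon_0\in[0,\infty).
\end{equation}
This covers changes of fixed size as well as small changes in any direction $\psi$. The limit of $F^*$ is denoted by $F^\infty$. Let $2h_-\le\ell\le h_+$ and $2\le K\le Th_+^{-1/2-\gamma}$. Up to a factor of two, (A2) allows no more change points than this. We write $M:=T/\ell$ and $K_*:=\min\{K,M\}$, and define $\Tl$ and $\Tv$ by (\ref{signals}) with $n:=\ell/\mu_*$.

\begin{definition}[Variance episode]
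The class $\mathscr A=\mathscr A(F,F^*,\ell,K)$ consists of the processes with at most $K$ change points that have the following properties. One segment $E$ has length $\ell$ and law $F^*$. The preceding segment has law $F$ and length at least $w\ell$. All segments other than $E$ have variance $\sigma^2$.
\end{definition}

\begin{theorem}\label{thm_power}
Let $\Phi\in\mathscr A$ be admissible. Suppose that for a fixed $\eta\in(0,1)$
\[
\Tl\ge(2+\eta)\log M\qquad\text{and}\qquad \Tv\ge(2+\eta)\big(\log K_*+(\log\log T)^2\big).
\]
Then, with probability tending to one, a window contained in $E$ is marked.
\end{theorem}

For the proof see Appendix \ref{proof_power}. If $\Tv=O(\log T)$, then (\ref{small}) holds. Theorem \ref{thm_level} then shows that with probability tending to one all marked windows meet $E$, so the test also locates the episode. The next result shows that neither of the two constants can be improved.

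\begin{theorem}\label{thm_lower}
Let $F$ have a density, and let the density of $F^\infty$ be positive almost everywhere on $(0,\infty)$. Suppose that for a fixed $\eta\in(0,1)$
\[
\text{(a)}\quad\Tl\le(2-\eta)\log M,\qquad\text{or}\qquad
\text{(b)}\quad K\to\infty\ \text{ and }\ \Tv\le(2-\eta)\log K_* .
\]
Then there are admissible processes with distributions $\PP_0,\PP_1,\dots,\PP_m$, and with common bounds in (A1), such that the following holds. The process $\PP_0$ satisfies $H_0$ and has at most $K$ change points, all of which change the rate. The processes $\PP_1,\dots,\PP_m$ belong to $\mathscr A$, and
\[
\Big\|\PP_0-\frac1m\sum_{k=1}^m\PP_k\Big\|_{TV}\longrightarrow0 .
\]
Hence a test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$ against some admissible process in $\mathscr A$, even if it uses $F$, $F^*$, $\ell$ and $K$.
\end{theorem}

The proof is in Appendix \ref{proof_lower}. In case (b), the null process contains many decoy episodes. Their law has variance $\sigma^2$ and is nearly as close to $F^*$ as this constraint permits. Theorems \ref{thm_power} and \ref{thm_lower} match whenever $\log K/(\log\log T)^2\to\infty$. In the situation of the next section they match for all $K$.

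\section{Evaluation of the detection boundary}\label{sec_eval}
\subsection{Few and many rate change points}
Consider small changes, i.e., $\varepsilon_0=0$, and put
\[
\beta^*:=\operatorname{Corr}_F\big(\psi(\xi),(\xi-\mu)^2\big)^2 .
\]
This is the Pitman efficiency of the empirical variance relative to the likelihood ratio test of $F$ against $F^*$. Since $\theta=\varepsilon\E_F[\psi_T(\xi)(\xi-\mu)^2]+O(\varepsilon^2)$, we have $\Tv/\Tl\to\beta^*$. The three theorems therefore give the following result.

\begin{corollary}\label{cor}
Let $\varepsilon_0=0$ and $\beta^*>0$, and let $F$ have an almost everywhere positive density. Suppose that $\log K/\log M\to\beta\in[0,1]$ and $\Tv/(2\log M)\to\kappa$. If
\[
\kappa>\max\{\beta^*,\beta\},
\]
both error probabilities of the stratified MFT tend to zero. If $\kappa<\max\{\beta^*,\beta\}$, no test has nontrivial asymptotic power, in the sense of Theorem \ref{thm_lower}.
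\end{corollary}

Every $\beta\in[0,1]$ can occur if $\ell\ge h_+^{1/2+\gamma}$. The bound $\beta^*$ comes from case (a) of Theorem \ref{thm_lower}, which involves no nuisance change at all. So up to $M^{\beta^*}$ unknown rate changes are free to first order. Beyond this number, the required signal grows linearly in $\log K$.

For orientation we add a heuristic comparison. A scan of the $Y_I$ with one common threshold needs $\kappa>1$, since the squared maximum of the noise is about $2\log M$. The filtered derivative (\ref{mft}) with $h=\ell$ has squared drift $\Tv/2$ at the ends of the episode, so it needs $\kappa>2$.

\subsection{Gamma-distributed life times}
Let $F$ be a Gamma law with shape $\alpha$, so that the coefficient of variation is ${\rm CV}=\alpha^{-1/2}$ and $\V_F((\xi-\mu)^2)=\sigma^4(2+6/\alpha)$. Small changes of either parameter satisfy (\ref{path}).

If the shape changes at a constant rate, then $d\sigma^2/d\alpha=-\sigma^2/\alpha$. The Fisher information is $\Psi_1(\alpha)-1/\alpha$, where $\Psi_1$ is the trigamma function. If instead the rate changes at a constant shape, then $\psi(x)=\pm(x-\mu)/\sigma$. The two cases give, respectively,
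\[
\beta^*=\frac1{(2\alpha+6)(\alpha\Psi_1(\alpha)-1)}\qquad\text{and}\qquad\beta^*=\frac2{\alpha+3}.
\]
Table \ref{tab} lists these values for the coefficients of variation used in the power simulations of \citet{albert}. Consider for example a change of regularity at a constant rate in a Poisson process. As long as $K\le M^{0.19}$, the critical value of $\Tv$ is about one fifth of $2\log M$. The test uses no Gamma assumption to achieve this.

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
CV & 0.5 & 1 & 1.5\\
\midrule
variance change at constant rate & 0.53 & 0.19 & 0.09\\
variance change at constant CV & 0.29 & 0.50 & 0.58\\
\bottomrule
\end{tabular}
\caption{The critical exponent $\beta^*$ for Gamma life times.}\label{tab}
\end{table}

\section{Summary and Discussion}
We have determined the detection boundary for a variance episode in a renewal process with unknown rate change points. The search for the episode costs $2\log(T/\ell)$ and can be paid by the whole life time distribution. Showing that the episode changes the variance costs $2\log K$. The stratified MFT attains both constants adaptively. Its validity rests on a simple mechanism: if nuisance changes are frequent enough to produce a false alarm with a certain appearance, they also produce many windows of that appearance, and these raise the threshold.

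The results are first order asymptotics, and we have made no finite sample study. The additive term in (\ref{mark}) comes from a crude union bound and would have to be recalibrated for recordings of realistic length. We assume moments of all orders, whereas four moments suffice in \citet{albert}, where the windows are proportional to $T$. Finally, Theorem \ref{thm_power} requires a stretch of length $w\ell$ without change points before the episode, from which the test learns $F$. The level guarantee needs no such stretch.

\appendix
\section{Proofs of Theorems}
Constants $c,C>0$ may change from line to line, $T$ is large, and all bounds are uniform in the interval under consideration. We write $X\prec a$ if $\|X\|_p=O(T^\delta a)$ for all $p<\infty$ and $\delta>0$. This relation is compatible with sums, with products of two factors, and with maxima over polynomially many terms. An event has \emph{overwhelming probability} if its complement has probability $O(T^{-p})$ for every $p$. A vector or matrix is \emph{negligible} if, for a fixed $c>0$, its norm is at most $T^{-c}$ with overwhelming probability. There are at most $T$ windows, so such bounds hold for all of them simultaneously. By $\mathcal F_t$ we denote the $\sigma$-field generated by $\Phi$ on $(0,t]$, and $\bar F$ is the tail function of $F$.

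For the $j$-th segment put
\[
\lambda_j:=\E_{F_j}[\chi(\xi)]/\mu_j,\qquad \phi_j(x):=\big(\chi(x)-\lambda_jx,\ (x-\mu_j)^2-\sigma_j^2\big),
\]
so that $\phi_j$ is centered under $F_j$. For an interval $I$ of length $s$, let $s_j$ be the length of its intersection with the $j$-th segment, and define
\[
\Delta_I:=\Big(\sum_{S_i\in I}\chi(\xi_i)-\sum_js_j\lambda_j,\ \sum_{S_i\in I}\big(\hat V_i-\sigma^2(S_i)\big)\Big),\qquad
\Sigma_I:=\sum_j\frac{s_j}{s\mu_j}\Cov_{F_j}(\phi_j).
\]
Finally let $\Sigma_I^+:=\Sigma_I+\operatorname{diag}(q^{-1},\dots,q^{-1},0)$ and $W_I:=W(\Sigma^+_I)$. The entries of $\Sigma_I$ are bounded, $\Sigma_{I,22}\ge c$, and the Schur complement in the definition of $W_I$ is at least $q^{-1}{\rm Id}$. Hence $\|W_I\|+\|W_I^{-1}\|\le Cq$.

The technical lemmas are collected in section \ref{tech}. Lemma \ref{lem_gauss} provides vectors $Z_I\sim N(0,\Sigma_I)$ that approximate $\Delta_I/\sqrt s$. We write $(Z_I^U,Z_I^Y):=W_IZ_I$. The matrices $\Sigma_I^+$ and $\Sigma_I$ differ only in the upper left block, so
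\begin{equation}\label{indep}
Z_I^Y\sim N(0,1),\qquad Z_I^U\text{ is independent of }Z_I^Y,\qquad \Cov(Z_I^U)\le{\rm Id}.
\end{equation}

\subsection{Proof of Theorem \ref{thm_level}}\label{proof_level}
We call $I$ a null window if $\sigma^2(\cdot)\equiv\sigma^2$ on $I$. In step 1 we show that the past of such a window only shifts $U_I$. In step 2 we compare each window with the earlier ones that resemble it.

\step{Step 1: Gaussian representation of a null window}
Let $I=(t,t+h]$, and let $\check D_I$ be $D_I$ with $\hat\sigma^2$ replaced by $\sigma^2$. Since $N(I)\prec h$, the difference $D_I-\check D_I$ is negligible by Lemma \ref{lem_est}. We have
\[
\check D_I=(d_I,0)+\frac{\Delta_I}{\sqrt h},\qquad d_I:=\frac1{\sqrt h}\Big(\sum_js_j\lambda_j-\frac1w\sum_{S_i\in B_I}\chi(\xi_i)\Big).
\]
Moreover $W_I(d_I,0)=(u_I,0)$ with an $\mathcal F_t$-measurable vector $u_I$. Let $x_I$ be the first block of $W_I\check D_I$. Then $\check U_I:=\pi(x_I)$ is $\mathcal F_{t+h}$-measurable. We claim that
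\begin{equation}\label{rep}
Y_I-Z_I^Y,\qquad \check U_I-\pi(u_I+Z_I^U),\qquad U_I-\check U_I\qquad\text{are negligible.}
\end{equation}
The first two claims follow from Lemmas \ref{lem_gauss} and \ref{lem_est}, because $Y_I$ does not involve $d_I$ and $\pi$ is Lipschitz. For the third, Lemma \ref{lem_est} gives $|\widetilde U_I-x_I|\le T^{-c}(1+|x_I|+|Z_I^Y|)$ with overwhelming probability. The vector $x_I$ may be large, but
\[
|\pi(x)-\pi(x')|\le 2w|x-x'|/\max\{w,|x|\}
\]
for all $x,x'$, which proves the claim. Let $\Omega$ be the event that all quantities in (\ref{rep}), for all null windows, have norm at most $T^{-c}$. For small $c$ it has overwhelming probability.

\step{Step 2: counting similar windows}
Fix $h\in H$, one of the $w$ possible values of $t$ modulo $h$, and a lattice point $z\in\{-w,\dots,w\}^q$. The null windows of this size and residue class are disjoint. Enumerate them from left to right as $I_k=(t_k,t_k+h]$, and use the subscript $k$ for $I_k$. Put
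\[
A_k:=\{|\check U_k-z|_\infty\le1\},\qquad A_k':=\{|\pi(u_k+Z_k^U)-z|_\infty\le3/4\},\qquad r_k:=1+\sum_{k'<k}\mathbf 1_{A_{k'}} .
\]
Then $r_k$ is $\mathcal F_{t_k}$-measurable, and $A_k'\cap\Omega\subset A_k$.

Suppose that $\Omega$ occurs, that $I_k$ is marked, and that $|U_k-z|_\infty\le1/2$. Then $A_k'$ occurs. Every earlier window for which $A_{k'}$ occurs satisfies $|U_{k'}-U_k|_\infty\le2$. Hence $R_{I_k}\ge r_k$ and $|Z_k^Y|\ge Q(r_k)-T^{-c}$.

By Lemma \ref{lem_gauss} and (\ref{indep}), $Z_k^Y$ is independent of the pair $(\mathcal F_{t_k},Z_k^U)$. We also have $\PP(|Z_k^Y|\ge x)\le e^{-x^2/2}$ for $x\ge0$, and $Q(r_k)\le C\sqrt w$. The event just described therefore has probability at most
\[
2(3w)^{-q-5}\,\E\big[\mathbf 1_{A_k'}/r_k\big]\le2(3w)^{-q-5}\Big(\E\big[\mathbf 1_{A_k}/r_k\big]+\PP(\Omega^c)\Big).
\]
For every outcome, $\sum_k\mathbf 1_{A_k}/r_k$ is a partial sum of the harmonic series with at most $T$ terms. Summation over $k$ thus gives at most $Cw(3w)^{-q-5}$.

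There are at most $Cw^2$ window sizes, $w$ residue classes and $(3w)^q$ lattice points. Every $U_I$ has $|\cdot|_\infty$-distance at most $1/2$ from one of these points. So the probability that some null window is marked is at most $C/w+\PP(\Omega^c)$. $\Box$

\subsection{Proof of Theorem \ref{thm_power}}\label{proof_power}
Let $h$ be the largest element of $H$ with $h(1+1/w)\le\ell$, so that $h/\ell\to1$. Let $I$ be the first window of $\mathcal W_h$ that is contained in $E$. A fraction of at most $w^{-2}$ of $B_I$ lies in $E$, and the rest lies in the preceding segment. We show that $I$ is marked. Note that $\gamma\log T\le\log M\le w$.

\step{Step 1: the variance statistic}
Lemma \ref{lem_est}(i) gives $\hat\sigma^2=\sigma^2+\theta N(E)/N_T+o_\PP(h^{-1/2})$, and $N(E)/N_T\to0$ in probability. By Lemma \ref{lem_gauss}, $N(I)=(1+o_\PP(1))h/\mu_*$ and
\[
D_{I,2}=(1+o_\PP(1))\sqrt h\,\theta/\mu_*+O_\PP(1).
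\]
Suppose first that $\Tv>T^{\gamma/2}$. Since $\hat\Sigma_{I,22}\prec1$ by Lemma \ref{lem_max}, we get $Y_I^2\ge T^{\gamma/4}$ with probability tending to one, and $I$ is marked.

We may thus assume $\Tv\le T^{\gamma/2}$. Then $|\theta|\le CT^{-\gamma/4}$ and $|\theta|\ell\le\sqrt T$. So (\ref{small}) holds, and Lemma \ref{lem_est}(ii) applies to every window. As $\Sigma_{I,22}=\nu_*^2/\mu_*$ and $\Tv\to\infty$,
\begin{equation}\label{Y}
Y_I^2=(1+o_\PP(1))\,\Tv .
\end{equation}
The trivial bound $R_I\le wT/h$ gives $Q(R_I)^2\le2\log M+o(w)$. This settles the case $\Tv\ge(2+\eta/4)\log M$. In the remaining case, the assumption on $\Tv$ forces $K_*=K$, and
\[
v^2:=(2+\eta/3)\log M-\Tv\ \in\ \big[\tfrac{\eta}{12}\log M,\ 3w\big].
\]

\step{Step 2: the window is unusual}
For a polynomial $g$ in $e^{-x}$ put $\tilde g(x):=g(x)-x\,\E_F[g]/\mu$. Such polynomials are dense in $L^2(F)$ by the Weierstrass theorem, and $\E_F[\psi]=0$. We can therefore fix $g$ such that, in $L^2(F)$,
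\[
(2+\eta)\langle\psi,\tilde g\rangle^2/\|\tilde g\|^2>2+\eta/2 .
\]
Write $g=a^\top\chi$, where the fixed coefficients are padded with zeros. Since $\E_F[\tilde g]=0$,
\[
\E_{F^*}[g]/\mu_*-\E_F[g]/\mu=\E_{F^*}[\tilde g]/\mu_*=\varepsilon\langle\psi_T,\tilde g\rangle/\mu_* .
\]
Lemma \ref{lem_gauss}, applied to $I$ and $B_I$, and Lemma \ref{lem_est} now give
\begin{align*}
a^\top D_{I,1}&=(1+o(1))\sqrt h\,\varepsilon\langle\psi,\tilde g\rangle/\mu_*+O_\PP(1),\\
a^\top\hat\Sigma_{I,11}a&=\V_{F^*}\big(g(\xi)-\xi\,\E_{F^*}[g]/\mu_*\big)/\mu_*+o_\PP(1).
\end{align*}
The second expression is bounded in probability, and it tends to $\|\tilde g\|^2/\mu$ if $\varepsilon_0=0$. By the Cauchy--Schwarz inequality,
\[
|\widetilde U_I|^2+Y_I^2=D_I^\top\hat\Sigma_I^{-1}D_I\ge(a^\top D_{I,1})^2/(a^\top\hat\Sigma_{I,11}a).
\]
If $\varepsilon_0=0$, the right hand side equals $(1+o_\PP(1))\Tl\langle\psi,\tilde g\rangle^2/\|\tilde g\|^2$. If $\varepsilon_0>0$, it is at least of order $\ell$. In both cases it exceeds $(2+\eta/2)\log M$ with probability tending to one. Together with (\ref{Y}) and $v\le w$, this shows $\PP(|U_I|\ge v)\to1$.

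\step{Step 3: few windows resemble it}
If $|U_I|\ge v$, every window $I'$ counted in $R_I$ satisfies $|U_{I'}|\ge v-2\sqrt q$. For at most $2Kw^2$ windows $I'\in\mathcal W_h$, the interval $B_{I'}\cup I'$ contains a change point. We call the others quiet.

Quiet windows are null windows, because $E$ is shorter than $(w+1)h$. For them $d_{I'}=-\Delta_{B_{I'},1}/(w\sqrt h)$. The coordinates of $Z_{B_{I'}}$ have bounded variances. By Lemma \ref{lem_gauss} and a union bound, with probability tending to one all quiet windows thus satisfy $|d_{I'}|\le C\sqrt q$. By (\ref{rep}) they also satisfy $|U_{I'}|\le|Z^U_{I'}|+Cq^2$. Hence, with probability tending to one,
\[
R_I\le2Kw^2+R',\qquad R':=\#\{I'\text{ quiet}:|Z^U_{I'}|\ge v-Cq^2\}.
\]
Gaussian concentration and (\ref{indep}) give $\PP(|Z^U_{I'}|\ge\sqrt q+x)\le e^{-x^2/2}$ for $x\ge0$. Therefore
\[
\E R'\le M\exp\big(-v^2/2+o(w)\big)=\exp\big(\Tv/2-\tfrac\eta6\log M+o(w)\big).
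\]
By Markov's inequality, with probability tending to one,
\[
Q(R_I)^2\le\max\big\{2\log K,\ \Tv-\tfrac\eta4\log M\big\}+(2+o(1))(\log\log T)^2 .
\]
By the assumption on $\Tv$ and since $\Tv\le3\log M$, this is at most $(1-c)\Tv$. The assertion follows from (\ref{Y}). $\Box$

\subsection{Proof of Theorem \ref{thm_lower}}\label{proof_lower}
Let $f$ and $f^*$ be the densities of $F$ and $F^*$. By (\ref{path}), $f^*$ converges in $L^1$ to the density of $F^\infty$. By (A1) all moments converge as well. We write $\mu_\infty$ and $\nu_\infty$ for the parameters of $F^\infty$.

\step{Step 1: construction}
Let $m:=\lfloor M/(4w)\rfloor$ in case (a) and $m:=\lfloor\min\{K/4,M/(4w)\}\rfloor$ in case (b). Then $m\to\infty$, with $\log m\sim\log M$ in case (a) and $\log m\sim\log K_*$ in case (b). Define the slots $E_k:=(a_k,a_k+\ell]$, where $a_k:=(k-\frac12)T/m$ and $k=1,\dots,m$.

In case (a) we have $\varepsilon\to0$ and $F^\infty=F$. We put $f^\circ:=f$. Let $\PP_0$ be the renewal process with law $F$ and no change point. Let $\PP_k$ have law $F^*$ on $E_k$ and law $F$ on the two remaining segments.

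In case (b) we have $\theta\to0$. By truncating and rescaling $(x-\mu_\infty)^2$, we find a fixed bounded function $\psi_0$ with
\begin{equation}\label{psi0}
\Cov_{F^\infty}\big(\psi_0,(\xi-\mu_\infty)^2\big)=1,\qquad \V_{F^\infty}(\psi_0)<(1+\eta/4)/\nu_\infty^2 .
\end{equation}
For small $z$, the density $f^\circ:=f^*\cdot(1-z(\psi_0-\E_{F^*}[\psi_0]))$ has variance
\[
\sigma^2+\theta-z\Cov_{F^*}\big(\psi_0,(\xi-\mu_*)^2\big)-z^2\Cov_{F^*}(\psi_0,\xi)^2 .
\]
This equals $\sigma^2$ for some $z=\theta(1+o(1))$, which defines the decoy law $F^\circ$.

We can arrange that $F^\circ$ and $F$ have different means. Indeed, $1$, $x$ and $x^2$ are linearly independent in $L^2(F^\infty)$. So there are two bounded solutions of (\ref{psi0}) with different values of $\Cov_{F^\infty}(\psi_0,\xi)$. For large $T$ they lead to different means $\mu_*-z\Cov_{F^*}(\psi_0,\xi)$, and we use one for which the mean is not $\mu$.

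Let $\PP_0$ have law $F^\circ$ on all slots and law $F$ on the remaining segments. Let $\PP_k$ be obtained from $\PP_0$ by using $F^*$ on $E_k$. There are $2m\le K$ change points. An interval of length $h\in[h_-,h_+]$ contains at most $2hm/T+2\le h^{1/2-\gamma}$ of them.

In both cases all processes are admissible, and $\PP_k\in\mathscr A$ for $k\ge1$ because $T/m\ge4w\ell$. Moreover, $l:=\log(f^*/f^\circ)$ satisfies
\begin{equation}\label{kl}
0\le(\ell/\mu_*)\,\E_{F^*}[l]\le(1-\eta/4)\log m,\qquad \ell\,\E_{F^*}[l^2]=O(\log m).
\end{equation}
In case (b) this follows from (\ref{psi0}), since a Taylor expansion gives $\E_{F^*}[l]\sim z^2\V_{F^\infty}(\psi_0)/2$ and $|l|\le C|z|$. In case (a) we use that, for $x\ge-1$,
\[
0\le(1+x)\log(1+x)-x\le x^2\qquad\text{and}\qquad(1+x)\log^2(1+x)\le x^2 .
\]
As $\psi_T^2$ is uniformly integrable, these give $\E_{F^*}[l]\sim\varepsilon^2/2$ and $\E_{F^*}[l^2]\le\varepsilon^2$.

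\step{Step 2: the likelihood ratio for one slot}
Let $\Omega_k$ be the event that both $E_k$ and $(a_k+\ell,kT/m]$ contain an event of $\Phi$. By (\ref{tail}) below, $\PP_k(\Omega_k)\to1$. Let $A$ be the time from the last event (or the origin) to $a_k$, and let $X$ be the time from $a_k$ to the next event. Define $A'$ and $X'$ in the same way at $a_k+\ell$.

Let $\rho^*$ and $\rho^\circ$ be the densities of the residual life time at $a_k$ for renewal processes with laws $F^*$ and $F^\circ$. Let $\rho$ be that density at $a_k+\ell$ for the law $F$. On $\Omega_k$, the likelihood ratio of $\PP_k$ to $\PP_0$ is $L_k=\Gamma_k\exp(\sum l(\xi_i))$. Here the sum runs over the life times that begin and end in $E_k$, and
\[
\Gamma_k=\frac{\bar F(A)\rho^*(X)}{f(A+X)}\cdot\frac{\bar F^*(A')\rho(X')}{f(A'+X')}\quad\text{in case (a)},\qquad
\Gamma_k=\frac{\rho^*(X)\bar F^*(A')}{\rho^\circ(X)\bar F^\circ(A')}\quad\text{in case (b)}.
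\]
In particular, $L_k\mathbf 1_{\Omega_k}$ is $\mathcal F_{kT/m}$-measurable.

Under $\PP_k$ and on $\Omega_k$, each of the pairs $(A,X)$ and $(A',X')$ in case (a) consists of the age and the residual life time of two independent renewal processes. In case (b) we have $\bar F^*\le2\bar F^\circ$. So Lemma \ref{lem_edge} shows that $\Gamma_k\mathbf 1_{\Omega_k}=O_{\PP_k}(1)$, uniformly in $k$. The sum consists of the first $(1+o_\PP(1))\ell/\mu_*$ terms of an i.i.d.\ sequence. By (\ref{kl}) and Kolmogorov's maximal inequality, it is at most $(1-\eta/4+o_\PP(1))\log m$. Hence, uniformly in $k$,
\begin{equation}\label{trunc}
\PP_k\big(\Omega_k,\ L_k\le m^{1-\eta/8}\big)\longrightarrow1 .
\end{equation}

\step{Step 3: averaging over the slots}
Let $\widetilde L_k$ equal $L_k$ on the event in (\ref{trunc}) and zero otherwise. Put $p_k:=\E_0[\widetilde L_k\mid\mathcal F_{(k-1)T/m}]$. The measures $\PP_k$ and $\PP_0$ agree on $\mathcal F_{(k-1)T/m}$, so $p_k\le1$. By (\ref{trunc}), $\E_0[p_k]\to1$ uniformly in $k$. The $\widetilde L_k-p_k$ are martingale differences, and therefore
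\[
\E_0\Big[\Big(\frac1m\sum_k(\widetilde L_k-p_k)\Big)^2\Big]\le\frac1{m^2}\sum_k\E_0[\widetilde L_k^2]\le m^{-\eta/8}.
\]
Thus $m^{-1}\sum_k\widetilde L_k\to1$ in $L^1(\PP_0)$. The probability measure $m^{-1}\sum_k\PP_k$ is at least as large as the measure with this $\PP_0$-density. This proves convergence in total variation. $\Box$

\subsection{Technical Lemmas}\label{tech}
By (A1) and the Paley--Zygmund inequality, $\bar F_j(c)\ge c$ for some $c>0$. The number of events of $\Phi_j$ in an interval of length $c$ therefore has geometric tails. Consequently, the number in an interval of length $s$ has $L^p$-norm at most $C_p(1+s)$. In particular, the renewal measure $\mathsf U_j$, including its atom at zero, gives mass at most $C$ to unit intervals. The age $A$ and the residual life time $X$ of $\Phi_j$ at any time $a$ thus satisfy
\begin{equation}\label{tail}
\PP(A+X>x)=\int_{[0,a]}\bar F_j(\max\{x,a-y\})\,\mathsf U_j(dy)\le C\sum_{i\ge0}\bar F_j(\max\{x,i\}).
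\end{equation}
This tends to zero uniformly as $x\to\infty$. In the next four lemmas, $\Phi$ is admissible.

\begin{lemma}\label{lem_max}
Let $N_{j,T}$ count the events of $\Phi_j$ up to time $T$. Let $\bar\xi$ be the maximum of $1$, of all life times of $\Phi$, and of the first $N_{j,T}+1+\lceil T/\mu_j\rceil$ life times of each $\Phi_j$. Let $\bar n$ be the largest number of events of $\Phi$ in a unit interval. Then $\bar\xi\prec1$ and $\bar n\prec1$.
\end{lemma}

\noindent\textit{Proof:} The bound on $\bar n$ follows from the moment bound above. By Wald's identity, the $p$-th powers of the listed life times of all $\Phi_j$ have total expectation at most $C_pT^2$. As $p$ is arbitrary, their maximum is $\prec1$.

By (\ref{tail}) and (A2), the segments are empty independently, each with probability at most $1/2$. So the longest run of empty segments is $\prec1$. A life time of $\Phi$ meets at most one such run and two further segments. Its part in the $j$-th segment lies within a listed life time of $\Phi_j$. $\Box$

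\medskip
Now let $I$ be an interval of length $s\ge1$ that meets $J$ segments, so $J\le3s$. Sums over $j$ refer to these segments. The $j$-th piece of $I$ has length $s_j$ and contains $n_j$ events. Put $m_j:=\lfloor s_j/\mu_j\rfloor$. Let $\zeta_{j,1},\zeta_{j,2},\dots$ be the life times of $\Phi_j$ that follow its first event after the left end of the piece. All $\zeta_{j,r}$ are independent, with laws $F_j$, and they are independent of the observations before $I$. We define
\[
\Xi_I:=\sum_j\sum_{r\le m_j}\phi_j(\zeta_{j,r}).
\]
An index $i$ with $S_i\in I$ is called \emph{inner} if $S_i$ is the $(r+1)$-th event of its piece for some $r>b$. Then $\xi_{i-k}=\zeta_{j,r-k}$ for $0\le k\le b$. At most $J(b+1)$ indices are not inner.

\begin{lemma}\label{lem_lin}
We have $\sum_j|n_j-m_j|\prec\sqrt{Js}$, $|\Xi_I|\prec\sqrt s$, and
\[
|\Delta_I-\Xi_I|\prec Jb+\sqrt{s/b}+(Js)^{1/4}.
\]
\end{lemma}

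\noindent\textit{Proof:} First reveal the starting points of all $\zeta_{j,1}$. Then reveal the $\zeta_{j,r}$ one at a time, in order of increasing $r$. In this filtration the events $\{r\le n_j\}$ are predictable. Let $g_{j,r}$ be predictable and zero for $r>\max\{n_j,m_j\}$. Let $\varphi_j$ be $F_j$-centered functions with $|\varphi_j(x)|\le C(1+x^4)$. By the inequality of \citet{burkholder}, the $L^p$-norm of a martingale is at most $C_p$ times that of its square function, for $p\ge2$. Together with Lemma \ref{lem_max} this shows that
\begin{equation}\label{mart}
\sum_{j,r}g_{j,r}^2\prec a^2\qquad\text{implies}\qquad\sum_{j,r}g_{j,r}\varphi_j(\zeta_{j,r})\prec a .
\end{equation}
Since $q\prec1$, we can apply (\ref{mart}) to each coordinate. This gives the bound on $\Xi_I$.

The difference $\sum_{r\le n_j}\zeta_{j,r}-s_j$ is the difference of the residual life times at the two ends of the piece. Hence
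\begin{equation}\label{over}
\Big|\sum_{r\le n_j}\zeta_{j,r}-s_j\Big|\le\bar\xi .
\end{equation}
Let $e_{j,r}:=\zeta_{j,r}-\mu_j$. By (\ref{mart}), $\sum_{r\le n_j}e_{j,r}\prec\sqrt{1+s_j}$. So $|n_j-m_j|\prec\sqrt{1+s_j}$, and the first claim follows from the Cauchy--Schwarz inequality.

We next compare $\Delta_I$ with $\Xi_I':=\sum_j\sum_{r\le n_j}\phi_j(\zeta_{j,r})$. The life times that end in the $j$-th piece are $\zeta_{j,1},\dots,\zeta_{j,n_j}$, up to the exchange of one term. By (\ref{over}), the first blocks of $\Delta_I$ and $\Xi'_I$ thus differ by at most $CJ\sqrt q\,\bar\xi$.

For the second block let $\bar e_{j,r}:=b^{-1}\sum_{k=1}^be_{j,r-k}$. For an inner index,
\[
\hat V_i=\frac12e_{j,r}^2+\frac1{2b}\sum_{k=1}^be_{j,r-k}^2-e_{j,r}\bar e_{j,r}.
\]
In the sum over the inner indices, each $e_{j,r}^2$ with $r\le n_j$ has a coefficient in $[0,1]$. The coefficient equals $1$ if $b<r<n_j-b$. Therefore
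\[
\Delta_{I,2}=\Xi'_{I,2}-\sum_j\sum_{b<r\le n_j}\bar e_{j,r}e_{j,r}+O(Jb\,\bar\xi^2).
\]
Each $\bar e_{j,r}$ has $L^p$-norm $O(b^{-1/2})$, and $\|n_j\|_4\le CT$. By the Cauchy--Schwarz inequality,
\[
\E\max_j\max_{b<r\le n_j}|\bar e_{j,r}|^p\le C_pb^{-p/2}\sum_{j,r}\PP(n_j\ge r)^{1/2}\le C_pT^2b^{-p/2},
\]
that is,
\begin{equation}\label{ma}
\max_j\max_{b<r\le n_j}|\bar e_{j,r}|\prec b^{-1/2}.
\end{equation}
The $\bar e_{j,r}$ are predictable, so the double sum is $\prec\sqrt{s/b}$ by (\ref{mart}). Finally, (\ref{mart}) with $g_{j,r}=\mathbf 1_{\{r\le n_j\}}-\mathbf 1_{\{r\le m_j\}}$ gives $|\Xi_I'-\Xi_I|\prec(Js)^{1/4}$. $\Box$

\begin{lemma}\label{lem_gauss}
Let $I=(t,t+s]$ with $s\ge T^\gamma$ and $J\le2s^{1/2-\gamma}$; by (A2) this includes every window. On an enlarged probability space there is a vector $Z_I\sim N(0,\Sigma_I)$, independent of $\mathcal F_t$, such that $\Delta_I/\sqrt s-Z_I$ is negligible.
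\end{lemma}

\noindent\textit{Proof:} Since $Jb/\sqrt s\le4T^{-\gamma^2/2}$, Lemma \ref{lem_lin} shows that $(\Delta_I-\Xi_I)/\sqrt s$ is negligible.

We use Theorem 1.1 of \citet{zaitsev}, combined with the Strassen--Dudley theorem, in the following form. Let $S$ be a sum of independent centered vectors in $\mathbb R^d$ of norm at most $\tau$, and let $x>0$. Then $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance such that
\[
\PP(|S-S'|>x)\le Cd^{5/2}\exp\big(-cx/(d^{5/2}\tau)\big),
\]
where $c$ and $C$ are absolute constants.

Replace each summand of $\Xi_I$ by zero if its norm exceeds $s^{1/4}$, and center it. By (A1), no summand is replaced with overwhelming probability, and means and covariances change by $O(T^{-p})$ for every $p$. We apply the coupling with $d=q+1$, $\tau=2s^{1/4}$ and $x=s^{3/8}$. It gives a standard normal vector $\mathcal N$ such that $\Xi_I/\sqrt s-\Sigma'^{1/2}\mathcal N$ is negligible. Here $\|\Sigma'-\Sigma_I\|\le CqJ/s$, which accounts for the truncation and the rounding in $m_j$.

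Put $Z_I:=\Sigma_I^{1/2}\mathcal N$, and use $\|\Sigma'^{1/2}-\Sigma_I^{1/2}\|\le\|\Sigma'-\Sigma_I\|^{1/2}$. The vector $\mathcal N$ can be realized as a function of the $\zeta_{j,r}$ and an independent uniform variable. It is then independent of $\mathcal F_t$. $\Box$

\medskip
The joint law of the $Z_I$ for different intervals is not used anywhere.

\begin{lemma}\label{lem_est}
(i) With overwhelming probability $N_T\ge cT$. With $\bar\sigma^2:=N_T^{-1}\sum_i\sigma^2(S_i)$, the quantity $\sqrt{h_+}(\hat\sigma^2-\bar\sigma^2)$ is negligible. Under (\ref{small}), so is $\sqrt{h_+}(\hat\sigma^2-\sigma^2)$.

(ii) Assume (\ref{small}), and let $I$ be a window on which $|\sigma^2(\cdot)-\sigma^2|\le CT^{-\gamma/4}$. Then $\hat\Sigma_I-\Sigma_I^+$ and $W(\hat\Sigma_I)W_I^{-1}-{\rm Id}$ are negligible.
\end{lemma}

\noindent\textit{Proof:} (i) Apply Lemma \ref{lem_lin} to $I=(0,T]$, where $J\le3Th_+^{-1/2-\gamma}$. It gives
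\[
\sqrt{h_+}\,|\Delta_I|/T\prec bh_+^{-\gamma}+\sqrt{h_+/T}\le3T^{-\gamma^2/2}.
\]
The first coordinate of $\Delta_I$ is $N_T-\sum_js_j/\mu_j$, and the last one is $N_T(\hat\sigma^2-\bar\sigma^2)$. This proves the first two claims. Under (\ref{small}), $N_T|\bar\sigma^2-\sigma^2|\le\sum_jn_j|\sigma_j^2-\sigma^2|\prec\sqrt T$, because $n_j\prec s_j$ for whole segments.

(ii) The bound (\ref{ma}) also holds for the centered moving averages of $\chi(\zeta_{j,r})$. Together with (i) and Lemma \ref{lem_max}, this shows that $\hat\phi_i-\phi_j(\zeta_{j,r})$ is negligible, uniformly over the inner indices.

For every $i>b$, an interval of length $b\hat\mu^{(i)}$ contains $b$ events. Hence $\hat\mu^{(i)}\ge1/\bar n-1/b$. So for every $\delta>0$ we have $\max_i|\hat\phi_i|\le T^\delta$ with overwhelming probability, and the indices that are not inner make a negligible contribution to $\hat\Sigma_I$.

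By the first claim of Lemma \ref{lem_lin}, $h^{-1}\sum_{S_i\in I}\hat\phi_i\hat\phi_i^\top$ therefore differs negligibly from $h^{-1}\sum_j\sum_{r\le m_j}(\phi_j\phi_j^\top)(\zeta_{j,r})$. By (\ref{mart}), the latter differs negligibly from $\Sigma_I$. This proves the first assertion.

The eigenvalues of $\Sigma_I^+$ lie between $cq^{-2}$ and $Cq$. Within distance $T^{-c}$ of $\Sigma_I^+$, the map $W$ is thus Lipschitz with a constant bounded by a power of $q$. The second assertion follows. $\Box$

\begin{lemma}\label{lem_edge}
Let $f_1,f_2,f_3$ be life time densities, depending on $T$, that satisfy (A1) and converge in $L^1$ to an almost everywhere positive density $f^\infty$. For $j=1,2$, let $A_j$ and $X_j$ be the age and the residual life time, at an arbitrary time, of independent renewal processes with densities $f_j$. Let $\rho_j$ be the density of $X_j$. Then
\[
\rho_1(X_1),\qquad 1/f_3(A_2+X_1),\qquad 1/\rho_2(X_1)
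\]
are bounded in probability as $T\to\infty$, uniformly in the chosen times.
\end{lemma}

\noindent\textit{Proof:} By (\ref{tail}), the $A_j$ and $X_j$ are tight. For a Borel set $B\subset(0,\infty)$ and the time $a$,
\[
\PP(X_1\in B)=\int_{[0,a]}F_1(B+a-y)\,\mathsf U_1(dy)\le C\sum_{i\ge0}\min\Big\{\sup_xF_1(B+x),\ \bar F_1(i)\Big\}.
\]
By the $L^1$-convergence, this is uniformly small if $T$ is large and $B$ has small Lebesgue measure. The set $\{\rho_1>x\}$ has measure at most $1/x$, which proves the first claim.

By independence, $A_2+X_1$ also gives small probability to sets of small measure. On a bounded interval, the measure of $\{f_3\le\delta\}$ exceeds that of $\{f^\infty\le2\delta\}$ by at most $\|f_3-f^\infty\|_1/\delta$. Letting $T\to\infty$ and then $\delta\to0$ proves the second claim.

Finally, the law of $A_2$ at time $a$ is bounded above by the image of $\mathsf U_2|_{[0,a]}$ under $y\mapsto a-y$. Hence
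\[
\rho_2(x)=\int_{[0,a]}f_2(a-y+x)\,\mathsf U_2(dy)\ge\E[f_2(A_2+x)].
\]
Markov's inequality, applied conditionally on $X_1$, gives $\PP(\rho_2(X_1)\le\delta)\le2\PP(f_2(A_2+X_1)\le2\delta)$. The third claim now follows from the second with $f_3=f_2$. $\Box$

\end{document}
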